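\documentclass{siamltex}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\spn}{\operatorname{span}}
\newcommand{\eig}{\operatorname{eig}}
\newcommand{\Krylov}{\operatorname{Krylov}}
\newcommand{\RK}{\operatorname{RK}}
\newcommand{\CK}{\operatorname{CK}}

\title{A short proof of the transfer function remainder formula\\ of rational Krylov subspace methods\thanks{Version of January 2027.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a single-input-single-output system is reduced by two-sided projection onto rational Krylov subspaces, the error in the transfer function has a closed form in terms of the shifts and the Ritz values. Y.~Lin derived this formula from the Lanczos biorthogonalization procedure, assuming that no breakdown occurs. We give a proof of a few lines whose only tools are a one-line induction and the Cayley--Hamilton theorem. It works in the given bases $V$ and $W$, and it uses no residual polynomials, interpolation conditions or quadrature rules. We assume only that the shifts are not eigenvalues of the system matrix and that $W^HV$ is nonsingular, so the no-breakdown hypothesis is removed. The formula holds at every point that is neither an eigenvalue nor a Ritz value. The versions for one-sided projection and for descriptor systems with nonsingular $E$ follow, provided that $W^HEV$ is nonsingular.
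\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{A short proof of the remainder formula}{A short proof of the remainder formula}

\section{Introduction}
Our subject is the error committed in model order reduction (MOR) by rational Krylov projection. Let $A\in\mathbb{C}^{n\times n}$ and $b,c\in\mathbb{C}^{n}$ define the single-input-single-output (SISO) system
\begin{equation*}
\left\{
\begin{aligned}
x'(t)&=Ax(t)+bu(t),\\
y(t)&=c^Hx(t).
\end{aligned}
\right.
\end{equation*}
Bases $V,W\in\mathbb{C}^{n\times l}$ of two rational Krylov subspaces turn it into a system of order $l$:
\begin{equation*}
\left\{
\begin{aligned}
W^HV\tilde x'(t)&=W^HAV\tilde x(t)+W^Hbu(t),\\
\tilde y(t)&=c^HV\tilde x(t).
\end{aligned}
\right.
\end{equation*}
The two transfer functions and the model error are
\begin{equation*}
h(z)=c^H(zI-A)^{-1}b,\quad
\tilde h(z)=c^HV(zW^HV-W^HAV)^{-1}W^Hb,\quad
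e(z)=h(z)-\tilde h(z).
\end{equation*}

Moment matching describes $e(z)$ near the shifts; see the survey \cite{BG14}. Lin \cite[Theorem 2.1]{Lin} expressed $e(z)$ on its whole domain through the shifts and the Ritz values. This paper asks how little is needed to prove that formula.

Exact error expressions for Lanczos-based reduction were obtained by Gallivan, Grimme and Van Dooren \cite{GGV} and by Bai and Ye \cite{BY}; see also \cite{FJ}. Grimme \cite[Theorem 5.1]{Grimme} showed that $e(z)=r_c^H(zI-A)^{-1}r_b$, where $r_b$ and $r_c$ are the residuals of two shifted linear systems. The link between such residuals and the Ritz values is known for standard \cite{PPV} and rational \cite{Guttel} Krylov subspaces. Lin's proof joins these two facts. It computes both residuals in Lanczos bases, first for standard and then for rational Krylov subspaces, and finally changes the bases. Massei and Robol \cite[Section 2]{MR} have since derived Petrov--Galerkin residual formulas, also in the block case, from Arnoldi decompositions without breakdown.

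A second route goes through approximation theory. Remainders with a squared denominator are classical for Pad\'e and multipoint Pad\'e approximants \cite{Brezinski,ST}. In this spirit, \cite[Section 2.4]{Lin} recovers the formula from the Walsh--Hermite integral and from Gauss--Christoffel quadrature. These derivations start from the moment matching theorem or from the exactness of the quadrature rule, and they are carried out with the shifts separated from the Ritz values.

Our proof computes no residual and uses no interpolation property. We write $e(z)=c^HXb$, where $X$ is the difference between the full and the reduced resolvent. Between vectors of the Krylov subspaces, $X$ allows a polynomial in $A$ of degree at most $l$ to be replaced by its value at $z$. We use this once for the polynomials of the shifts and once for the polynomial of the Ritz values, and the formula follows. Apart from the existence of the subspaces, the only hypothesis is that $W^HV$ is nonsingular.

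The ingredients have precedents. Step 1 below is the usual exactness argument for Krylov methods \cite{Saad,Guttel,MR}. The relations \eqref{eq:kill} are those of the skew projectors with which Beattie and Gugercin prove interpolation theorems \cite{BG09}, and \eqref{eq:right} is a form of the well-known collinearity of shifted residuals (cf.\ \cite[Section 2.3]{MR}). What we add is the observation that the two-sided identity \eqref{eq:key}, evaluated twice, is the remainder formula. No cited result is used in the proofs.

Section \ref{sec:two} contains the theorem, its proof, a comparison with the earlier proofs, and the descriptor case. Section \ref{sec:one} treats one-sided projection, and Section \ref{sec:end} concludes.

\medskip
\noindent{\bf Notation}:
We follow \cite{Lin}. The polynomials of degree at most $m$ form the space $\mathbb{P}_m$, the spectrum of $A$ is $\eig(A)$, and
\begin{equation*}
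\Krylov(A,b,m):=\spn\{b,Ab,\ldots,A^{m-1}b\}.
\end{equation*}
The right shifts $\mathbb{S}=\{s_j\}_{j=1}^{k_b}$ and the left shifts $\mathbb{T}=\{t_j\}_{j=1}^{k_c}$ may be repeated, and they always lie outside $\eig(A)$. They define
\begin{align*}
\RK(A,b,\mathbb{S},k_b)&:=\spn\Big\{\prod_{j=1}^{i}(A-s_jI)^{-1}b:\ 1\le i\le k_b\Big\},\\
\RK(A^H,c,\overline{\mathbb{T}},k_c)&:=\spn\Big\{\prod_{j=1}^{i}(A-t_jI)^{-H}c:\ 1\le i\le k_c\Big\}.
\end{align*}

\section{The remainder of two-sided projection}\label{sec:two}
Let $k_b,m_b,k_c,m_c$ be nonnegative integers with $l:=k_b+m_b=k_c+m_c\ge1$. The combined Krylov subspaces are
\begin{align*}
\CK(A,b,k_b,m_b)&:=\RK(A,b,\mathbb{S},k_b)+\Krylov(A,b,m_b),\\
\CK(A^H,c,k_c,m_c)&:=\RK(A^H,c,\overline{\mathbb{T}},k_c)+\Krylov(A^H,c,m_c).
\end{align*}
Put
\begin{equation*}
\varphi(\lambda):=\prod_{j=1}^{k_b}(\lambda-s_j),\quad
\psi(\lambda):=\prod_{j=1}^{k_c}(\lambda-t_j),\quad
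v:=\varphi(A)^{-1}b,\quad w:=\psi(A)^{-H}c.
\end{equation*}
The $l$ generators of $\CK(A,b,k_b,m_b)$ have the form $p(A)v$, with one polynomial $p$ of each degree $0,\ldots,l-1$. The left subspace behaves in the same way, so
\begin{equation}\label{eq:CK}
\CK(A,b,k_b,m_b)=\Krylov(A,v,l),\qquad
\CK(A^H,c,k_c,m_c)=\Krylov(A^H,w,l).
\end{equation}

\begin{theorem}\label{thm:main}
Let $V,W\in\mathbb{C}^{n\times l}$ span $\CK(A,b,k_b,m_b)$ and $\CK(A^H,c,k_c,m_c)$, respectively, and let $W^HV$ be nonsingular. Set
\begin{equation*}
T:=(W^HV)^{-1}W^HAV,\quad \Lambda(\lambda):=\det(\lambda I-T),\quad
g_b:=\Lambda/\varphi,\quad g_c:=\Lambda/\psi.
\end{equation*}
Then, for every $z\notin\eig(A)\cup\eig(T)$,
\begin{equation}\label{eq:main}
e(z)=\frac{\varphi(z)\psi(z)}{\Lambda(z)^2}\;c^Hg_c(A)(zI-A)^{-1}g_b(A)b.
\end{equation}
\end{theorem}

Two comments on the statement precede the three {\it steps} of the proof.
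\begin{enumerate}
\item Theorem \ref{thm:main} contains \cite[Theorem 2.1]{Lin}. The scalar factor in \eqref{eq:main} is $1/(g_b(z)g_c(z))$. The hypothesis in \cite{Lin} is that the Lanczos procedure for $(A,v,w)$ runs without breakdown up to iteration $l+1$. It provides biorthogonal bases of the subspaces \eqref{eq:CK}, and hence makes $W^HV$ nonsingular.
\item Our hypothesis is strictly weaker. Let $A$ permute the unit vectors of $\mathbb{C}^3$ by $e_1\mapsto e_2\mapsto e_3\mapsto e_1$, and take $b=e_1$, $c=e_2$, $l=2$, $k_b=k_c=0$. The Lanczos procedure cannot start, since $c^Hb=0$. Yet $V=[e_1,e_2]$ and $W=[e_2,e_1]$ give a nonsingular $W^HV$. Here $\Lambda(\lambda)=\lambda^2$, and both sides of \eqref{eq:main} equal $1/(z^2(z^3-1))$.
\end{enumerate}

\subsection{{\it Step 1:} The Ritz polynomial}
\begin{lemma}\label{lem:pass}
Let $\spn(V)=\Krylov(A,v,l)$. If a matrix $Y$ and a square matrix $M$ satisfy $YAV=MYV$, then $Yp(A)v=p(M)Yv$ for all $p\in\mathbb{P}_l$.
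\end{lemma}

\begin{proof}
For $0\le j<l$ we have $A^jv\in\spn(V)$, so $YA^{j+1}v=MYA^jv$. By induction, $YA^jv=M^jYv$ for $0\le j\le l$.
\end{proof}

Take $Y=(W^HV)^{-1}W^H$, for which $YAV=T=TYV$. The lemma and the Cayley--Hamilton theorem give $Y\Lambda(A)v=\Lambda(T)Yv=0$, that is,
\begin{equation}\label{eq:orth}
W^H\Lambda(A)v=0.
\end{equation}

\subsection{{\it Step 2:} The error matrix}
Fix $z\notin\eig(A)\cup\eig(T)$. Since $W^H(zI-A)V=W^HV(zI-T)$ is nonsingular, we may define
\begin{equation*}
X:=(zI-A)^{-1}-V\,[W^H(zI-A)V]^{-1}W^H,\qquad\text{so that}\quad e(z)=c^HXb.
\end{equation*}
Multiplying out, we find
\begin{equation}\label{eq:kill}
X(zI-A)V=0,\qquad W^H(zI-A)X=0.
\end{equation}
The first relation says $XAV=zXV$. Lemma \ref{lem:pass} with $Y=X$ and $M=zI$ therefore yields
\begin{equation}\label{eq:right}
Xp(A)v=p(z)\,Xv,\qquad p\in\mathbb{P}_l.
\end{equation}
The second relation says $X^HA^HW=\bar zX^HW$. Applying the lemma to $A^H,w,W$ and taking conjugate transposes, we get $w^Hq(A)X=q(z)\,w^HX$ for $q\in\mathbb{P}_l$. Together,
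\begin{equation}\label{eq:key}
w^Hq(A)\,X\,p(A)v=q(z)\,p(z)\;w^HXv,\qquad p,q\in\mathbb{P}_l.
\end{equation}

\subsection{{\it Step 3:} Two choices of polynomials}
We now prove Theorem \ref{thm:main}.

\begin{proof}
Use \eqref{eq:key} first with $(p,q)=(\varphi,\psi)$ and then with $p=q=\Lambda$:
\begin{equation*}
e(z)=c^HXb=\varphi(z)\psi(z)\;w^HXv
=\frac{\varphi(z)\psi(z)}{\Lambda(z)^2}\;w^H\Lambda(A)\,X\,\Lambda(A)v.
\end{equation*}
By \eqref{eq:orth}, the second term of $X$ annihilates $\Lambda(A)v$, so the last $X$ may be replaced by $(zI-A)^{-1}$. As $w^H\Lambda(A)=c^Hg_c(A)$ and $\Lambda(A)v=g_b(A)b$, this is \eqref{eq:main}.
\end{proof}

\subsection{An explanation, and a comparison with earlier proofs}
Identity \eqref{eq:key} has a plain meaning. Keep $v$ and $w$, and hence both subspaces, fixed, and let the input vector $p(A)v$ and the output vector $q(A)^Hw$ vary. Then the model error at $z$ changes only through the factor $p(z)q(z)$. It is thus enough to know the error for one pair with $p(z)q(z)\neq0$. For $p=q=\Lambda$ the reduced transfer function vanishes by \eqref{eq:orth}, and the error is the full transfer function. This accounts for the square of $\Lambda(z)$ in \eqref{eq:main}.

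The proof by residuals, in Lanczos or in Arnoldi bases, has to do more. It places $r_b$ in $\Krylov(A,v,l+1)$ and shows that \emph{every} vector of this space orthogonal to $W$ is a multiple of $\Lambda(A)v$. It then finds the multiple by normalizing a residual polynomial, repeats all this for $r_c$, and applies Grimme's identity. Of these facts we retain only the orthogonality \eqref{eq:orth}, and only on one side. No uniqueness statement is needed, so the dimension of $\Krylov(A,v,l+1)$ plays no role.

A proof that starts from the interpolation conditions needs an extra argument to reach the whole theorem, because these conditions can fail under the hypothesis of \cite{Lin}. Take
\begin{equation*}
A=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad
b=\begin{bmatrix}1\\-1\end{bmatrix},\quad
c=\frac12\begin{bmatrix}1\\1\end{bmatrix},\quad
l=k_b=1,\quad s_1=0,\quad k_c=0.
\end{equation*}
The bases $[v,Av]$ and $[w,A^Hw]$ are biorthogonal, so there is no breakdown. However, the Ritz value equals the shift, and $\tilde h\equiv0$ while $h(s_1)=-1$. The proof above needs no separate treatment of such coincidences, or of multiple Ritz values.

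\subsection{Descriptor systems with nonsingular $E$}\label{sec:desc}
Let $E$ be nonsingular, write $A_E:=E^{-1}A$, and take the shifts outside $\eig(A_E)$. The model error is now
\begin{equation*}
e_E(z):=c^H(zE-A)^{-1}b-c^HV(zW^HEV-W^HAV)^{-1}W^Hb.
\end{equation*}
When $W^HEV$ is nonsingular, we put $T:=(W^HEV)^{-1}W^HAV$ and define $\Lambda,g_b,g_c$ from it as before. The next result is the formula of \cite[Section 2.5]{Lin}, without the Lanczos hypothesis.

\begin{theorem}\label{thm:desc}
Let $E$ and $W^HEV$ be nonsingular, where $V,W\in\mathbb{C}^{n\times l}$ span $\CK(A_E,E^{-1}b,k_b,m_b)$ and $\CK((AE^{-1})^H,E^{-H}c,k_c,m_c)$, respectively. Then, for $z\notin\eig(A_E)\cup\eig(T)$,
\begin{equation*}
e_E(z)=\frac{\varphi(z)\psi(z)}{\Lambda(z)^2}\;c^Hg_c(A_E)g_b(A_E)(zE-A)^{-1}b.
\end{equation*}
\end{theorem}

\begin{proof}
The substitution
\begin{equation}\label{eq:subst}
(A,b,c,V,W)\ \longmapsto\ (A_E,E^{-1}b,c,V,E^HW)
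\end{equation}
turns $e(z)$ into $e_E(z)$ and $(W^HV)^{-1}W^HAV$ into the present $T$. Since $E^H(AE^{-1})^HE^{-H}=A_E^H$, the columns of $E^HW$ span $\CK(A_E^H,c,k_c,m_c)$. Hence Theorem \ref{thm:main} applies. Finally, functions of $A_E$ commute, and $(zI-A_E)^{-1}E^{-1}=(zE-A)^{-1}$.
\end{proof}

\section{The remainder of one-sided projection}\label{sec:one}
The Krylov structure of $W$ was used only in passing from \eqref{eq:right} to \eqref{eq:key}. Without it, half of the argument remains. We keep the notation of Section \ref{sec:desc}.

\begin{theorem}\label{thm:one}
Let $E$ be nonsingular, let $V\in\mathbb{C}^{n\times l}$ span $\CK(A_E,E^{-1}b,k_b,m_b)$, and let $W\in\mathbb{C}^{n\times l}$ be any matrix for which $W^HEV$ is nonsingular. Then, for $z\notin\eig(A_E)\cup\eig(T)$,
\begin{equation*}
e_E(z)=\frac{\varphi(z)}{\Lambda(z)}\;c^Hg_b(A_E)(zE-A)^{-1}b.
\end{equation*}
\end{theorem}

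\begin{proof}
By \eqref{eq:subst} we may assume $E=I$. Using \eqref{eq:right} with $p=\varphi$ and with $p=\Lambda$, and then \eqref{eq:orth}, we obtain
\begin{equation*}
Xb=\varphi(z)\,Xv=\frac{\varphi(z)}{\Lambda(z)}\,X\Lambda(A)v
=\frac{\varphi(z)}{\Lambda(z)}\,(zI-A)^{-1}g_b(A)b.
\end{equation*}
Multiply on the left by $c^H$.
\end{proof}

The choice $W=V$ gives the known Galerkin formula \cite[Theorem 3.1]{Lin}, which is stated there for a subspace of even dimension.

\section{Conclusion}\label{sec:end}
We have obtained the following for SISO systems.
\begin{enumerate}
\item Lin's remainder formula follows from the identity \eqref{eq:key}, evaluated at the polynomials of the shifts and at the polynomial of the Ritz values, together with the Cayley--Hamilton theorem.
\item The no-breakdown hypothesis can be replaced by the nonsingularity of $W^HV$, which is needed in any case to define $T$.
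\item The same argument gives the descriptor and one-sided formulas when $E$ and $W^HEV$ are nonsingular.
\end{enumerate}
Systems with singular $E$, and the question raised in \cite{Lin} about tangential interpolation with varying directions, are not treated here.

\begin{thebibliography}{99}

\bibitem{BY}
{\sc Z.~Bai and Q.~Ye}, {\em Error estimation of the Pad\'e approximation of transfer functions via the Lanczos process}, Electron. Trans. Numer. Anal., 7 (1998), pp.~1--17.

\bibitem{BG09}
{\sc C.~Beattie and S.~Gugercin}, {\em Interpolatory projection methods for structure-preserving model reduction}, Systems Control Lett., 58 (2009), pp.~225--232.

\bibitem{BG14}
{\sc C.~Beattie and S.~Gugercin}, {\em Model reduction by rational interpolation}, arXiv:1409.2140, 2014.

\bibitem{Brezinski}
{\sc C.~Brezinski}, {\em Pad\'e-Type Approximation and General Orthogonal Polynomials}, Birkh\"auser, Basel, 1980.

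\bibitem{FJ}
{\sc M.~Frangos and I.~M. Jaimoukha}, {\em Adaptive rational interpolation: Arnoldi and Lanczos-like equations}, Eur. J. Control, 14 (2008), pp.~342--354.

\bibitem{GGV}
{\sc K.~Gallivan, E.~Grimme, and P.~Van~Dooren}, {\em A rational Lanczos algorithm for model reduction}, Numer. Algorithms, 12 (1996), pp.~33--63.

\bibitem{Grimme}
{\sc E.~J. Grimme}, {\em Krylov Projection Methods for Model Reduction}, PhD thesis, University of Illinois at Urbana-Champaign, 1997.

\bibitem{Guttel}
{\sc S.~G\"uttel}, {\em Rational Krylov Methods for Operator Functions}, PhD thesis, Technische Universit\"at Bergakademie Freiberg, 2010.

\bibitem{Lin}
{\sc Y.~Lin}, {\em Transfer function interpolation remainder formula of rational Krylov subspace methods}, arXiv:2102.11915, 2021. Numbering refers to the version of December 27, 2024.

\bibitem{MR}
{\sc S.~Massei and L.~Robol}, {\em Error formulas for block rational Krylov approximations of matrix functions}, arXiv:2504.05151, 2025.

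\bibitem{PPV}
{\sc C.~C. Paige, B.~N. Parlett, and H.~A. van~der Vorst}, {\em Approximate solutions and eigenvalue bounds from Krylov subspaces}, Numer. Linear Algebra Appl., 2 (1995), pp.~115--133.

\bibitem{Saad}
{\sc Y.~Saad}, {\em Analysis of some Krylov subspace approximations to the matrix exponential operator}, SIAM J. Numer. Anal., 29 (1992), pp.~209--228.

\bibitem{ST}
{\sc H.~Stahl and V.~Totik}, {\em General Orthogonal Polynomials}, Cambridge University Press, Cambridge, 1992.

\end{thebibliography}

\end{document}
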